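# A SHORT PROOF OF THE OPTIMAL RATE FOR ON-LINE ESTIMATION OF A SMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Khasminskii–Liptser theorem: outside an initial layer, their recursive estimator of a Hölder regression function and its derivatives attains the minimax rate for the quadratic risk. The design is equidistant, the noise has bounded variance, and the filter is stable. As in the original proof, uniformity in the function requires bounded initial data. We compare the last coordinate of the estimator with a moving average of the highest derivative, which reduces the theorem to one scalar recursive inequality. The characteristic roots need not be distinct.

*Key words and phrases.* On-line estimation, Hölder class, Steklov average, Lyapunov function.

## 1. Introduction.

Suppose that a function $f$ on $[0,1]$ is observed at the points $t_i=i/n$:

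$$X_i=f(t_i)+\sigma(t_i)\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $\xi_i$ are i.i.d. with $E\xi_i=0$, $E\xi_i^2=1$, and $\sigma^2(t)\le\bar\sigma^2$. Let $\beta=k+\alpha$, where $k\ge0$ is an integer and $\alpha\in(0,1]$. We assume that $f$ lies in the class $\Sigma(\beta,L)$ of $k$ times differentiable functions with

$$|f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^\alpha,\qquad s,t\in[0,1].$$

The minimax quadratic risk for estimating $f^{(j)}(t)$ is of order $n^{-\frac{2(\beta-j)}{2\beta+1}}$ (see [5], [7]).

Starting from the continuous time filter of [2], Khasminskii and Liptser [6] introduced the on-line estimator

$$\widehat f_n^{(j)}(t_i)=\widehat f_n^{(j)}(t_{i-1})+\frac1n\widehat f_n^{(j+1)}(t_{i-1})+q_j\,n^{-\frac{2\beta-j}{2\beta+1}}\big(X_i-\widehat f_n^{(0)}(t_{i-1})\big),\quad j=0,\dots,k, \tag{1.2}$$

where $\widehat f_n^{(k+1)}\equiv0$ and the initial values $\widehat f_n^{(j)}(0)$ are nonrandom. They proved that it attains the minimax rate outside a layer of width $Cn^{-\frac1{2\beta+1}}\log n$, provided that the roots of

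$$p(u)=u^{k+1}+q_0u^k+\dots+q_{k-1}u+q_k \tag{1.3}$$

are distinct and have negative real parts. Their proof diagonalizes the transition matrix, splits the bias into four parts, and solves a separate matrix recursion for the variance. The hardest part of the bias comes from the increments of $f^{(k)}$. For $\alpha<1$ these are too large to be summed in absolute value, so they are handled by summation by parts and an estimate of a weighted series.

Goldentayer and Liptser [4] rely on this theorem to choose the gains $q_j$ when $\alpha=1$. Belitser and Serra [1] study general tracking recursions, with an application to smoothness $\beta\le1$, and they also sum by parts. The argument closest to ours is that of Goldentayer, Klebaner and Liptser [3, Appendix B]. They bound the error of a continuous time filter by means of a quadratic Lyapunov function, a standard tool for linear differentiators (see also [8]). That argument needs a bounded forcing term in the error equation, which corresponds to $\alpha=1$.

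Our aim is to prove the theorem of [6], for every $k$ and $\alpha$, by a single Lyapunov estimate. To this end we change the target of the last coordinate of (1.2) from $f^{(k)}$ to its average over a window of length $n^{-\frac1{2\beta+1}}$. The change is within the accuracy to be proved, and it makes the forcing term bounded. No bias–variance decomposition, diagonalization or summation by parts is then needed. The average is Steklov's classical device from approximation theory, and the normalization of the errors is that of [2], [6]. What we add is the observation that averaging this one coordinate suffices.

Section 2 states the theorem. Section 3 introduces the Lyapunov norm, Section 4 bounds the forcing term, and Section 5 completes the proof.

## 2. Properties of estimator (1.2).

**2.1. Generic constant.** The letter $C$ stands for positive constants that depend only on $\beta$ and $\mathfrak q=(q_0,\dots,q_k)^*$, where $*$ denotes transposition. The constant $c>0$ is fixed in (3.2) and depends only on $\mathfrak q$.

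**2.2. Formulation of main result.** Define the normalized risk

$$R_n(f,t_\ell)=\sum_{j=0}^k n^{\frac{2(\beta-j)}{2\beta+1}}E\big(\widehat f_n^{(j)}(t_\ell)-f^{(j)}(t_\ell)\big)^2$$

and the quantities

$$\Delta=\max_{0\le j\le k}\big|\widehat f_n^{(j)}(0)-f^{(j)}(0)\big|,\qquad B=\max_{1\le j\le k}\ \sup_{t\in[0,1]}|f^{(j)}(t)|\quad(B=0\text{ if }k=0).$$

Let $\Sigma_M(\beta,L)$ consist of those $f\in\Sigma(\beta,L)$ for which $|f^{(j)}(0)|\le M$, $j=0,\dots,k$.

**Theorem 2.1.** *Assume the model (1.1), and let every root of (1.3) have negative real part. Then for all $f\in\Sigma(\beta,L)$, $n\ge1$ and $0\le\ell\le n$,*

$$R_n(f,t_\ell)\le C\Big(L^2+\bar\sigma^2+\frac{B^2}{n}+n\Delta^2\exp\big(-c\,t_\ell\,n^{\frac1{2\beta+1}}\big)\Big). \tag{2.1}$$

*In particular, if $|\widehat f_n^{(j)}(0)|\le M$ for all $j$, then for $t_\ell\ge c^{-1}n^{-\frac1{2\beta+1}}\log n$,*

$$\sup_{f\in\Sigma_M(\beta,L)}R_n(f,t_\ell)\le C\,(L^2+\bar\sigma^2+M^2). \tag{2.2}$$

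**Remark 1.** Inequality (2.2) is Theorem 2.1 of [6]. The bound on the $f^{(j)}(0)$ is not displayed in the statement there, but the proof uses it: Lemma 4.1 of [6] needs a bound on $\Delta$, and Lemmas 4.2 and 4.3 need one on $B$. Without it the supremum is infinite (see Remark 3). Inequality (2.1) covers the unrestricted class and shows how $\Delta$ and $B$ enter.

**Remark 2.** Multiple roots are allowed. Hence the check that the roots are distinct, made in [4] for $k\le4$ and left there to numerical verification for $k>4$, can be omitted.

## 3. Notations and preliminaries.

Put

$$h=n^{-\frac1{2\beta+1}},\qquad \tau=h^{2\beta}=\frac1{nh}.$$

Both numbers lie in $[1/n,1]$. In this notation (1.2) reads

$$\widehat f_n^{(j)}(t_i)-\widehat f_n^{(j)}(t_{i-1})=\tau h\,\widehat f_n^{(j+1)}(t_{i-1})+\tau h^{-j}q_j\big(X_i-\widehat f_n^{(0)}(t_{i-1})\big). \tag{3.1}$$

Define a matrix $A$, acting on vectors $x=(x_0,\dots,x_k)^*$, by

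$$(Ax)_j=x_{j+1}-q_jx_0,\qquad x_{k+1}:=0.$$

If $Ax=ux$ with $x\ne0$, then $x_{j+1}=ux_j+q_jx_0$ for every $j$, so $x_0\neq0$ and $0=x_{k+1}=p(u)x_0$. Thus all eigenvalues of $A$ have negative real parts, and $e^{sA}$ decays exponentially as $s\to\infty$. We may therefore introduce Lyapunov's inner product on $\mathbb R^{k+1}$:

$$\langle x,y\rangle=\int_0^\infty(e^{sA}x)^*(e^{sA}y)\,ds,\qquad\|x\|^2=\langle x,x\rangle.$$

The norm $\|\cdot\|$ is equivalent to the Euclidean norm $|\cdot|$. So, for some $c\in(0,1]$,

$$2\langle x,Ax\rangle=\int_0^\infty\frac d{ds}|e^{sA}x|^2\,ds=-|x|^2\le-3c\|x\|^2. \tag{3.2}$$

## 4. Upper bound for forcing term.

**4.1. Averaged target.** Set $f^{(k)}(s)=f^{(k)}(0)$ for $s<0$, which preserves the Hölder condition. For $t\in[0,1]$ define

$$g_j(t)=f^{(j)}(t)\ \ (j<k),\qquad g_k(t)=\frac1h\int_{t-h}^tf^{(k)}(s)\,ds,\qquad g_{k+1}(t)=0.$$

Put $K=2L+B/\sqrt n$.

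**Lemma 4.1.** *For $j=0,\dots,k$ and $s,t\in[0,1]$ with $|t-s|\le1/n$,*

$$|g_j(t)-f^{(j)}(s)|\le Kh^{\beta-j}, \tag{4.1}$$

$$|g_{j+1}(t)-g_j'(s)|\le Kh^{\beta-j-1}. \tag{4.2}$$

*Proof.* For $j<k$, the left side of (4.1) is at most $B/n$, and $n^{-1/2}\le h^\beta\le h^{\beta-j}$. For $j=k$ it is at most $L(2h)^\alpha\le2Lh^{\beta-k}$, since every point of $[t-h,t]$ is within $2h$ of $s$.

For $j<k$, (4.2) is (4.1) with index $j+1$. For $j=k$ its left side equals $h^{-1}|f^{(k)}(s)-f^{(k)}(s-h)|\le Lh^{\alpha-1}$. □

**4.2. Error equation.** Let $Z_i\in\mathbb R^{k+1}$ be the normalized error with respect to the new target:

$$Z_i^j=h^{j-\beta}\big(\widehat f_n^{(j)}(t_i)-g_j(t_i)\big),\qquad j=0,\dots,k.$$

By the mean value theorem, $g_j(t_i)-g_j(t_{i-1})=\tau h\,g_j'(s_{ij})$ for some $s_{ij}\in(t_{i-1},t_i)$. Subtract this from (3.1) and multiply by $h^{j-\beta}$. Since $\tau h^{-\beta}=\sqrt\tau$, the result is

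$$Z_i=Z_{i-1}+\tau(AZ_{i-1}+r_i)+\sqrt\tau\,\sigma(t_i)\xi_i\,\mathfrak q, \tag{4.3}$$

where the nonrandom vector $r_i$ has components

$$r_i^j=h^{j+1-\beta}\big(g_{j+1}(t_{i-1})-g_j'(s_{ij})\big)+q_jh^{-\beta}\big(f(t_i)-g_0(t_{i-1})\big).$$

Lemma 4.1 gives $|r_i^j|\le(1+|q_j|)K$, and hence

$$\|r_i\|\le CK. \tag{4.4}$$

## 5. Proof of Theorem 2.1.

Put $v_i=E\|Z_i\|^2$ and $N=K^2+\bar\sigma^2$. Since $\xi_i$ is centered and independent of $Z_{i-1}$, (4.3) gives

$$v_i=v_{i-1}+2\tau E\langle Z_{i-1},AZ_{i-1}+r_i\rangle+\tau^2E\|AZ_{i-1}+r_i\|^2+\tau\sigma^2(t_i)\|\mathfrak q\|^2.$$

Using (3.2), (4.4) and $2\langle x,r\rangle\le c\|x\|^2+c^{-1}\|r\|^2$, we obtain

$$v_i\le(1-2c\tau+C\tau^2)\,v_{i-1}+C\tau N. \tag{5.1}$$

For $n\ge n_0(\beta,\mathfrak q)$ the factor in front of $v_{i-1}$ is at most $1-c\tau$. Induction then gives $v_\ell\le(1-c\tau)^\ell v_0+CN/c$, so that

$$v_\ell\le C\big(e^{-c\tau\ell}v_0+N\big). \tag{5.2}$$

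For $n<n_0$ there are fewer than $n_0$ steps, so (5.1) gives (5.2) with a larger $C$.

We have $\tau\ell=t_\ell/h$. Also $g_j(0)=f^{(j)}(0)$ for $j\le k$, so $v_0\le Ch^{-2\beta}\Delta^2\le Cn\Delta^2$. Finally, (4.1) with $s=t=t_\ell$ takes us back from $g_j$ to $f^{(j)}$:

$$R_n(f,t_\ell)\le2E|Z_\ell|^2+2(k+1)K^2\le C\big(N+n\Delta^2e^{-ct_\ell/h}\big).$$

This proves (2.1).

Under the conditions of (2.2), we have $\Delta\le2M$ and $ne^{-ct_\ell/h}\le1$. Moreover $|f^{(k)}|\le M+L$, and successive integration gives $B\le kM+L$. So (2.2) follows from (2.1). □

**Remark 3.** Neither $\Delta$ nor $B$ can be dropped from (2.1). Fix $\ell\ge1$ and $n\ge \ell$ so large that $D=I+\tau A$ is invertible and, by (3.2), a strict contraction for $\|\cdot\|$. Let $e=(1,0,\dots,0)^*$. In both examples below $g_j=f^{(j)}$, so $R_n(f,t_\ell)\ge|EZ_\ell|^2$.

For $f\equiv m$ with zero initial values, we have $B=0$ and $r_i=0$, and (4.3) gives $EZ_\ell=-mh^{-\beta}D^\ell e$. For $k\ge1$ and $f(t)=mt$ with exact initial values, we have $\Delta=0$ and $r_i=mh^{\beta+1}\mathfrak q=-mh^{\beta+1}Ae$, so $EZ_\ell=mh^{\beta+1}(e-D^\ell e)$. In each case $f\in\Sigma(\beta,L)$ for all $m$, and $R_n(f,t_\ell)\to\infty$ as $m\to\infty$.
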